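# Tight Lasserre Bounds for Almost Perfect Instances of the Disjoint 2-Catalog Segmentation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** For the disjoint 2-catalog segmentation problem with catalog sizes $r-k$ and $r+k$, we determine the worst-case error of each level $\ell$ of the Lasserre hierarchy on almost perfect instances, where the relaxation keeps a fraction $1-\eta$ of the edges and $\eta\to0$. The fraction of edges that must be lost is exactly $1/(4\ell)$ for the worst $k$, exactly $1/(4\ell+2)$ for $k=0$, and asymptotically $(r-k)/(2r\ell)$ as $k/r\to1$. Level 1 is the relaxation of Zhou and Zhang, so its integrality ratio is at most $3/4$. We also give a rounding with loss $O(1/\ell+\sqrt\eta)$, both for $k/r$ bounded away from 1 and for Max- and Min-Bisection. This reduces the $\mathrm{poly}(1/\delta)$ levels in the Raghavendra–Tan theorems on almost perfect bisections to $O(1/\delta)$, which is optimal for a guarantee relative to the relaxation.

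**Keywords** disjoint 2-catalog segmentation; semidefinite programming; Lasserre hierarchy; integrality gap

## 1 Introduction

Given $2r$ items and a set of customers, each interested in some of them, the disjoint 2-catalog segmentation problem asks us to divide the items into catalogs of sizes $r-k$ and $r+k$. Each customer receives one catalog, and as many interests as possible should be met. The problem goes back to Kleinberg *et al.* [1]. For $k=0$, semidefinite programming gives the ratios 0.65 [2] and 0.73 [3]. Zhou and Zhang [4] treated unequal sizes, and reported ratios falling from 0.699 at $k=0$ to 0.52 at $k=0.2r$.

The size constraint is the main obstacle. For Max-Bisection, Guruswami *et al.* [5] found graphs where the basic relaxation cuts every edge but every bisection cuts less than 95% of them. Raghavendra and Tan [6] overcame this with the Lasserre hierarchy. For Max- and Min-Bisection, if the relaxation violates a fraction $\eta$ of the edges, then $\mathrm{poly}(1/\delta)$ levels yield a bisection violating a fraction $\delta+O(\sqrt\eta)$. Their method led to the ratio 0.8776 for Max-Bisection [7], and its limits are studied in [8].

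In this paper, we first give two rounding algorithms and then construct matching examples. As $\eta\to0$, the worst loss at level $\ell$ is exactly $1/(4\ell)$, reached at $k=r/(2\ell)$, and for $k=0$ it is exactly $1/(4\ell+2)$ (Theorem 10). In particular, no rounding of the relaxation of [4] can guarantee more than $5/6$ of its value at $k=0$, or more than $3/4$ at $k=r/2$. For $k\ge r/2$ its integrality ratio equals the trivial ratio $(r+k)/(2r)$. The second algorithm attains the above guarantee of [6] with $O(1/\delta)$ levels (Theorem 7).

The examples come directly from Grigoriev's knapsack bound [9], which is known to be tight for equal weights [10]. Most of our work is in showing that no other graph is worse. The lower bounds concern the relaxations and are not hardness results.

## 2 The problem and its relaxations

Let $G=(X,Y,E)$ be a bipartite graph with $2r$ items $X$, customers $Y$ and $E\neq\emptyset$. Let $0\le k<r$, and put
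$$V=X\cup Y,\qquad n=|V|,\qquad \varepsilon=k/r,\qquad \mu=(1-\varepsilon)/2 .$$
For a function $\theta$ on $V$, define its *mass* and *boundary* by
$$\nu(\theta)=\frac1{2r}\sum_{x\in X}\theta(x),\qquad \partial\theta=\frac1{|E|}\sum_{pq\in E}|\theta(p)-\theta(q)| .$$
We identify sets with their indicator functions. A *segmentation* is a set $S\subseteq V$ with $\nu(S)=\mu$, namely the smaller catalog together with its customers. Its value is $(1-\partial S)|E|$, and we call $\partial S$ its *loss*.

Take variables $z_p$ $(p\in V)$ with $z_p^2=z_p$. Level $\ell$ of the hierarchy is the following problem $(SDP_\ell)$, whose unknown is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$:
$$\begin{aligned}
\max\quad&\sum_{pq\in E}\bigl(1-\tilde{\mathbb E}(z_p-z_q)^2\bigr)\\
\text{s.t.}\quad&\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\quad(\deg f\le\ell),\\
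&\tilde{\mathbb E}[(\nu(z)-\mu)f]=0\quad(\deg f\le2\ell-1).
\end{aligned}$$
It has size $n^{O(\ell)}$. As usual, we ignore numerical precision.

Fix a feasible solution, of value $(1-\eta)|E|$. Let $v_0$ and $v_p$ be Gram vectors of the polynomials $1$ and $1-2z_p$ under $\tilde{\mathbb E}$. They are unit vectors. Put $D(p,q)=\|v_p-v_q\|$, so that $D(p,q)^2=4\tilde{\mathbb E}(z_p-z_q)^2$. Then
$$\frac1{2r}\sum_{x\in X}v_x=\varepsilon v_0,\qquad \frac1{|E|}\sum_{pq\in E}D(p,q)\le2\sqrt\eta.\tag{1}$$
For $\ell=1$ the size constraint just says $\|\sum_{x\in X} v_x\|^2=4k^2$. So $(SDP_1)$ is the vector program of [4], with the customers' vectors negated.

We use two standard facts. First, a random hyperplane separates unit vectors $u,u'$ with probability equal to their angle divided by $\pi$ [11]. This lies between $\|u-u'\|/\pi$ and $\|u-u'\|/2$. Second, let $Z$ be a product of at most $\ell-1$ factors $z_q$ or $1-z_q$, with $\tilde{\mathbb E}Z>0$, and put
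$$\theta_Z(p)=\tilde{\mathbb E}[Zz_p]/\tilde{\mathbb E}Z .$$
Then $\nu(\theta_Z)=\mu$. Also $0\le\theta_Z\le1$, because $Zz_p$ and $Z(1-z_p)$ equal their own squares.

**Lemma 1.** *A set $S$ of mass $a$ can be changed into a segmentation of loss at most $\partial S+\frac{\mu-a}{1-a}$ if $a\le\mu$, and at most $\partial S+\frac{a-\mu}{a}$ if $a\ge\mu$.*

**Proof.** The stated fraction of the items on the oversized side must be moved. Move those of lowest degree. □

Taking $S=\emptyset$ gives the trivial algorithm, whose loss is at most $\mu$.

**Lemma 2** (Fawzi, Saunderson and Parrilo [12]). *If a quadratic form plus a constant is nonnegative on $\{-1,1\}^m$, then on that set it equals a sum of squares of polynomials of degree at most $\lceil m/2\rceil$.*

## 3 Algorithms

Algorithm A gives the exact constants. It has an integer parameter $K$.

**Step A1.** Cut the vectors $v_p$ by $K$ independent random hyperplanes, dividing $V$ into cells $C_j$ of masses $a_j$. Let $b$ be the fraction of edges joining different cells, and let
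$$Q_j=\frac1{4r^2}\sum_{x,x'\in C_j\cap X}D(x,x')^2 .$$
Repeat this step until $b\le3K\sqrt\eta$ and $\sum_jQ_j\le25/K^2$.

**Step A2.** For each mass attained by a union of cells, find one such union by dynamic programming and apply Lemma 1.

**Step A3.** Call $C_j$ *pivotal* if some union $S$ of other cells satisfies $\nu(S)<\mu<\nu(S)+a_j$. For each pivotal cell, find such an $S$ in the same way. One of $S$ and $S\cup C_j$ becomes a segmentation when at most half of the items of $C_j$ are moved. Move those of lowest degree.

**Step A4.** Output the best segmentation found.

Algorithm B, for $\ell\ge2$, makes the coefficient of $\sqrt\eta$ independent of $\ell$. To cover bisections as well, we state it more generally. The graph is arbitrary, and the size constraint is $c(z)=\mu$, where $c(\theta)=\sum_pc_p\theta(p)$. Here $N$ of the coefficients $c_p$ are $\pm1/N$, the others are zero, and $N\mu$ is any integer. Mass now means $\nu(S)=\sum_{p\in S}|c_p|$. We still have $c(\theta_Z)=\mu$ and the inequality in (1). For the catalog problem, $c=\nu$.

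**Step B1.** Let $B(p,t)=\{q\in V:D(p,q)\le t\}$, and let $R(p)$ be the least $t$ with $\nu(B(p,t))>1/\ell$. Scan the vertices in order of increasing $R$. Put $p$ into a set $T$ if $B(p,R(p))$ is disjoint from the corresponding balls of the vertices already in $T$.

**Step B2.** Put $H(t)=\sqrt{t(1-t)}$ and
$$h_p=\frac{1}{|E|R(p)}\sum_{q:\,pq\in E}D(p,q),\qquad J(\theta)=\partial\theta+\sum_{p\in V}\Bigl(336h_p+\frac1{n\ell}\Bigr)H(\theta(p)),$$
with $h_p=0$ if $R(p)=0$. Let $Z$ range over the indicator polynomials of assignments to $T$ with $\tilde{\mathbb E}Z>0$. Start with the $\theta=\theta_Z$ that has the least $J$.

**Step B3.** Consider the convex combinations of the distinct sets $\{\theta>t\}$, $0\le t<1$, that satisfy $c=\mu$. Replace $\theta$ by a vertex of this polytope with the least $J$. A vertex combines at most two of the sets, so
$$\theta=1_S+\lambda1_U,\qquad S\cap U=\emptyset,\quad 0<\lambda<1,$$
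where $U$ may be empty. If $|c(U)|\le2/\ell$, stop and output $\theta$.

**Step B4.** Take unit vectors $u_p$ $(p\in U)$ with
$$u_p^Tu_q=\frac{2R(p)R(q)}{D(p,q)^2+R(p)^2+R(q)^2}.\tag{2}$$
Call $W\subseteq U$ *light* if $|c(W)|\le|c(U\setminus W)|$. Cut the vectors $u_p$ by a random hyperplane, and let $W_0$ be a light side. The *candidates* are $W_0$ and the sets $U\cap B(o,t)$ with $o\in U$ and $t<R(o)$. The latter are light because their mass is at most $1/\ell<|c(U)|/2$.

**Step B5.** Put $\kappa=\min(\lambda,1-\lambda)$, and for each candidate $W$ put
$$\phi_W=1_W-\frac{c(W)}{c(U\setminus W)}\,1_{U\setminus W}.$$
Among $\theta$ and all $\theta\pm\kappa\phi_W$, keep one with the least $J$, and return to Step B3.

**Remark 1.** Cutting a graph into pieces and then balancing the pieces appears in [5]. Conditioning is used in [6], and conditioning on large pieces is used for knapsack in [13].

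**Remark 2.** The set $T$ is a density net in the sense of [14], and Step B5 resembles pipage rounding [15]. Unlike [6], we never make the variables nearly independent, and this is what saves levels.

## 4 Analysis of the algorithms

**Lemma 3.** *Each trial of Step A1 succeeds with probability at least $1/3$. After success, we can choose an item $p_j$ in each cell of positive mass so that any $m$ of these cells satisfy*
$$\frac1{2r}\sum_j\sum_{x\in C_j\cap X}D(x,p_j)\le\frac{5\sqrt m}{K}.\tag{3}$$

**Proof.** By (1), $\mathbb Eb\le K\sqrt\eta$. Items at distance $D$ share a cell with probability at most $e^{-KD/\pi}$, and $D^2e^{-KD/\pi}\le(2\pi/eK)^2<6/K^2$. Hence $\mathbb E\sum_jQ_j<6/K^2$. By Markov's inequality, a trial fails with probability at most $1/3+1/4$.

By averaging, some item $p_j\in C_j$ has $\frac1{2r}\sum_{x\in C_j\cap X}D(x,p_j)^2\le Q_j/a_j$. By Cauchy–Schwarz, the cell contributes at most $\sqrt{Q_j}$ to the left side of (3). Applying Cauchy–Schwarz to the $m$ cells gives (3). □

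**Theorem 4.** *Given a solution of $(SDP_\ell)$ of value $(1-\eta)|E|$, Algorithm A with a suitable $K$ finds a segmentation whose loss is at most*

*(a) $\dfrac1{4\ell}+400\,\ell^{5/2}\sqrt\eta$, where $4\ell$ can be replaced by $4\ell+2$ if $k=0$;*

*(b) $\dfrac{\mu}{(1-\mu)\ell}+C\sqrt\eta$, where $C$ depends only on $\ell$ and $\mu$.*

**Proof.** Every union of cells has boundary at most $b$.

(a) Let $M=2\ell$, or $M=2\ell+1$ if $k=0$. Take $K=\lceil130\ell^{5/2}\rceil$, so that $K\ge10M^2\sqrt{2\ell}$ and $b\le400\ell^{5/2}\sqrt\eta$. We show that the loss is at most $b+1/(2M)$. By Lemma 1 with $a=0$, we may assume $\mu>1/(2M)$.

If there are at least $M$ pivotal cells, the items of one of them meet at most $|E|/M$ edges. Step A3 affects at most half of these edges, and we are done.

Otherwise, let $C_1,\dots,C_m$ be the pivotal cells, where $m\le M-1$, and let $s$ be the total mass of the other cells. Let $g$ be the least distance from $\mu$ to the mass of a union of cells. We may assume $g>0$.

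Let $S$ be any union of pivotal cells, and add the non-pivotal cells one at a time. By definition, the mass never crosses $\mu$. So $\nu(S)$ and $\nu(S)+s$ lie on the same side of $\mu$, and
$$|\nu(S)+s/2-\mu|\ge s/2+g .$$
Put $\sigma_j=-1$ for the pivotal cells in $S$ and $\sigma_j=1$ for the others. Then $\sum_{j\le m}a_j\sigma_j-\varepsilon=-2(\nu(S)+s/2-\mu)$. Therefore
$$\Bigl(\sum_{j=1}^ma_j\sigma_j-\varepsilon\sigma_0\Bigr)^2-(s+2g)^2\ge0\qquad\text{for all }\sigma\in\{-1,1\}^{m+1}.$$
At most $2\ell$ variables occur here, since $\sigma_0$ is absent when $k=0$. By Lemma 2, the left side is a sum of squares of polynomials of degree at most $\ell$. Substitute $\sigma_0=1$ and $\sigma_j=1-2z_{p_j}$, and apply $\tilde{\mathbb E}$. Using (1) and (3), we get
$$s+2g\le\Bigl\|\sum_{j=1}^ma_jv_{p_j}-\frac1{2r}\sum_{x\in X}v_x\Bigr\|\le s+\frac{5\sqrt{2\ell}}K .$$
Thus $g\le1/(4M^2)$, and Step A2 has loss at most $b+g/\mu\le b+1/(2M)$.

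(b) Call a cell *big* if its mass exceeds $\mu/\ell$. There are fewer than $\ell/\mu$ big cells. Let $s$ now be the total mass of the other cells, and put $\tau=\mu^2/\ell$.

Start with $I=\emptyset$, and write $Z=\prod_{j\in I}z_{p_j}$. While $|I|<\ell-1$ and some big cell $j\notin I$ has $\theta_Z(p_j)\ge\tau$, add $j$ to $I$. At the end $\tilde{\mathbb E}Z\ge\tau^\ell$, so Cauchy–Schwarz gives
$$|\theta_Z(p)-\theta_Z(q)|\le\tfrac12\tau^{-\ell/2}D(p,q).$$
Take $K=\lceil3\tau^{-1-\ell/2}\sqrt{\ell/\mu}\,\rceil$. From $\nu(\theta_Z)=\mu$ and (3),
$$\mu-s-\tau\le\sum_{j\text{ big}}a_j\theta_Z(p_j)\le\mu+\tau .$$
Let $a=\sum_{j\in I}a_j$. Since $\theta_Z(p_j)=1$ for $j\in I$, we have $a\le\mu+\tau$. If $|I|=\ell-1$, then $a\ge\mu-\mu/\ell$. If $|I|<\ell-1$, every other big cell has $\theta_Z(p_j)<\tau$, so $a+s\ge\mu-2\tau\ge\mu-\mu/\ell$.

In either case, start from the cells in $I$ and add non-big cells while the mass is below $\mu-\mu/\ell$. We reach a union with mass in $[\mu-\mu/\ell,\ \mu+\tau]$. Lemma 1 gives the bound, with $C=3K$. □

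We turn to Algorithm B.

**Lemma 5.** *We have $|T|\le\ell-1$. The function chosen in Step B2 satisfies $J(\theta)\le\frac1{2\ell}+1345\sqrt\eta$, and $\theta(p)\in\{0,1\}$ whenever $R(p)=0$.*

**Proof.** The chosen balls are disjoint and have mass more than $1/\ell$, so $|T|\le\ell-1$. By the scanning order, each vertex $p$ has some $p'\in T$ with $D(p,p')\le2R(p)$.

Choose $Z$ with probability $\tilde{\mathbb E}Z$. Since $\theta_Z(p')\in\{0,1\}$,
$$\mathbb E\,H(\theta_Z(p))^2\le\mathbb E|\theta_Z(p)-\theta_Z(p')|=\tilde{\mathbb E}(z_p-z_{p'})^2\le R(p)^2 .$$
This proves the last assertion, and gives $\mathbb EH(\theta_Z(p))\le R(p)$.

For any $p,q$, we have $\mathbb E|\theta_Z(p)-\theta_Z(q)|=\tilde{\mathbb E}[f\cdot(z_p-z_q)]$, where $f$ is a sum of all the indicator polynomials with suitable signs. Since $f^2=1$, this is at most $D(p,q)/2$. By (1), it follows that $\mathbb E\,\partial\theta_Z\le\sqrt\eta$. Finally, $\sum_ph_pR(p)\le4\sqrt\eta$ and $H\le1/2$. Hence $\mathbb EJ(\theta_Z)\le\sqrt\eta+1344\sqrt\eta+1/(2\ell)$. □

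**Lemma 6.** *Steps B3–B5 are well defined, preserve $0\le\theta\le1$ and $c(\theta)=\mu$, and never increase $J$. Each execution of Steps B4–B5 decreases $J$ by at least $1/(112n^2\ell)$ in expectation.*

**Proof.** The polytope of Step B3 contains $\theta$. Its sets are nested, so on it $\partial$ is linear and $J$ is concave. Hence Step B3 does not increase $J$. Step B5 preserves the constraints because $|\phi_W|\le1$ and $c(\phi_W)=0$. Neither step changes a value 0 or 1, so $R>0$ on $U$ by Lemma 5.

The right side of (2) equals
$$2R(p)R(q)\int_0^\infty e^{-tR(p)^2}e^{-tR(q)^2}e^{-tD(p,q)^2}\,dt .$$
The Gaussian kernel is positive semidefinite, so the vectors $u_p$ exist. The triangle inequality gives $|R(p)-R(q)|\le D(p,q)$. Therefore
$$\|u_p-u_q\|^2=2\,\frac{D(p,q)^2+(R(p)-R(q))^2}{D(p,q)^2+R(p)^2+R(q)^2}\le\frac{4D(p,q)^2}{R(p)^2}.\tag{4}$$

Let $o\in U$ minimize $\Pr[o\in W_0]$. Let $W_1=U\cap B(o,t)$, with $t$ uniform in $[R(o)/2,R(o))$. Choose $W$ to be $W_0$ or $W_1$ with equal probability. We claim that for all $p,q\in U$,
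$$\Pr[p\in W]\ge\frac1{28},\qquad \Pr[W\text{ separates }p,q]\le\frac{3D(p,q)}{R(p)}.\tag{5}$$

If $D(p,o)\le R(o)/2$, then $p$ always lies in $W_1$. Otherwise (2) and the arithmetic–geometric mean inequality give $u_p^Tu_o\le2/\sqrt5<\cos(\pi/7)$. The hyperplane then separates $p$ from $o$ with probability at least $1/7$, and in that event one of them lies in $W_0$. By the choice of $o$, $\Pr[p\in W_0]\ge1/14$. This proves the first inequality.

For the second, write $D=D(p,q)$. By (4), $W_0$ separates $p,q$ with probability at most $D/R(p)$. If $W_1$ can separate them, then $D(p,o)\le R(o)+D$, and so $R(p)\le2R(o)+D$. The probability that it does is then at most
$$\min\Bigl(1,\frac{2D}{R(o)}\Bigr)\le\frac{5D}{2R(o)+D}\le\frac{5D}{R(p)} .$$
This proves (5).

Now replace $\theta$ by $\theta\pm\kappa\phi_W$, with a random sign. If an edge has an end outside $U$, its boundary term is affine along this move, so its mean is unchanged. For an edge inside $U$, the term grows by at most $2\kappa$, and only if $W$ separates its ends. Charging each edge equally to its two ends, (5) shows that $\partial\theta$ grows in expectation by at most $3\kappa\sum_{p\in U}h_p$.

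By concavity, no term $H(\theta(p))$ grows on average over the sign. For $p\in W$ it falls on average by
$$H(\kappa)-\tfrac12H(2\kappa)\ge(1-2^{-1/2})H(\kappa)\ge\kappa/4 .$$
So the expected decrease of $J$ is at least
$$\frac{\kappa}{112}\sum_{p\in U}\Bigl(336h_p+\frac1{n\ell}\Bigr)-3\kappa\sum_{p\in U}h_p\ge\frac{\kappa}{112n\ell}.$$
Step B5 does at least as well. Finally, $\lambda=(\mu-c(S))/c(U)$ is a fraction with denominator at most $n$, so $\kappa\ge1/n$. □

For a bisection of an arbitrary graph of even order, the size constraint is $\sum_pz_p=n/2$. An edge is *violated* if it is cut, for Min-Bisection, or uncut, for Max-Bisection. In the relaxation, its violation is $\tilde{\mathbb E}(z_p-z_q)^2$ or $1-\tilde{\mathbb E}(z_p-z_q)^2$, respectively.

**Theorem 7.** *The following roundings can be done in expected time $n^{O(\ell)}$.*

*(a) A solution of $(SDP_\ell)$ of value $(1-\eta)|E|$ yields a segmentation of loss at most*
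$$\frac{3}{(1-\varepsilon^2)\ell}+1350\sqrt\eta .$$

*(b) For Min- or Max-Bisection, a level-$\ell$ solution with average violation $\eta$ yields a bisection violating a fraction at most $9/\ell+1350\sqrt\eta$ of the edges.*

**Proof.** The bounds are trivial for $\ell=1$. For $\ell\ge2$, Lemmas 5 and 6 show that Algorithm B stops after $O(n^2\ell)$ iterations in expectation. Its output satisfies $|c(U)|\le2/\ell$ and
$$(1-\lambda)\,\partial S+\lambda\,\partial(S\cup U)=\partial\theta\le\frac1{2\ell}+1345\sqrt\eta .\tag{6}$$

(a) Apply Lemma 1 to $S$ and to $S\cup U$. The average of the two losses, with weights $1-\lambda$ and $\lambda$, is at most
$$\partial\theta+\lambda(1-\lambda)\nu(U)\Bigl(\frac1{1-\mu}+\frac1\mu\Bigr)\le\partial\theta+\frac2{(1-\varepsilon^2)\ell}.$$

(b) For Min-Bisection, take $c_p=1/n$ and $\mu=1/2$. Let $S'$ be whichever of $S$ and $S\cup U$ has the smaller boundary. Its size is within $2n/\ell$ of $n/2$. Restoring the balance by moving vertices of lowest degree from the larger side affects at most $8|E|/\ell$ edges.

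For Max-Bisection, a random hyperplane leaves at most $\sqrt\eta|E|$ edges uncut in expectation. So we can find a cut $(A,A')$ leaving at most $2\sqrt\eta|E|$ edges uncut. Delete those edges, and replace $z_p$ by $1-z_p$ for $p\in A'$. In the new variables, the sum of $\tilde{\mathbb E}(z_p-z_q)^2$ over the remaining edges is at most $\eta|E|$. The size constraint becomes $c(z)=1/2-|A'|/n$, with $c_p=1/n$ on $A$ and $c_p=-1/n$ on $A'$.

Run Algorithm B on the remaining graph and choose $S'$ as before. By (6), $S'$ cuts at most $(\frac1{2\ell}+1345\sqrt\eta)|E|$ of the remaining edges. The symmetric difference $S'\triangle A'$ cuts all the other remaining edges, and its size is within $2n/\ell$ of $n/2$. Restore the balance as before. □

## 5 The lower bounds of the loss

For rational $\mu\in(0,1/2]$, consider the instances with $(r-k)/(2r)=\mu$ whose $(SDP_\ell)$ value is at least $(1-\eta)|E|$. Let $L_\ell(\mu)$ be the limit, as $\eta\to0$, of the supremum of their optimal losses.

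**Lemma 8** (Grigoriev [9]; see also [10, Theorem 2.4 and Appendix C]). *Let $m\ge2\ell$, and let $t$ be real with $\ell-1<t<m-\ell+1$. There is a linear functional on polynomials of degree at most $2\ell$ in 0/1 variables $z_1,\dots,z_m$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$ for $\deg f\le\ell$, and $\tilde{\mathbb E}[(\sum_jz_j-t)f]=0$ for $\deg f\le2\ell-1$.*

Our examples are disjoint unions of complete bipartite graphs, which we call *blocks*. Block $j$ has mass $a_j$ and contains a fraction $w_j$ of the edges. Any positive rational values with $\sum a_j=\sum w_j=1$ can be realized, by making the number of customers in block $j$ proportional to $w_j/a_j$.

**Lemma 9.** *Let $m,t$ be as in Lemma 8. Suppose there are $m$ blocks of mass $\mu/t$, and possibly one extra block. Then $(SDP_\ell)$ has value $|E|$. Every segmentation has loss at least the minimum of*
$$\sum_jw_j\min(\theta_j,1-\theta_j)$$
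*over all $\theta_j\in[0,1]$ with $\sum_j a_j\theta_j=\mu$ and at most one $\theta_j$ fractional.*

**Proof.** Substitute $z_j$ for all variables of block $j$, and $0$ for those of the extra block. Each edge term $(z_p-z_q)^2$ vanishes, and $\nu(z)-\mu$ becomes $\frac\mu t(\sum_jz_j-t)$. So Lemma 8 gives a solution of value $|E|$.

If a segmentation contains a fraction $\theta_j$ of the items of block $j$, each customer there loses at least a fraction $\min(\theta_j,1-\theta_j)$ of its edges. The resulting sum is concave, so it is least at a vertex of the constraint polytope. A vertex has at most one fractional coordinate. □

**Theorem 10.** *For every $\ell\ge1$,*
$$\max_\mu L_\ell(\mu)=L_\ell\Bigl(\frac12-\frac1{4\ell}\Bigr)=\frac1{4\ell},\qquad L_\ell\Bigl(\frac12\Bigr)=\frac1{4\ell+2}.$$
*Moreover, for every rational $\mu\in(0,1/2]$,*
$$\max\Bigl\{\frac{\mu}{4\ell+3},\ (1-3\sqrt\mu)\frac\mu\ell\Bigr\}\le L_\ell(\mu)\le\frac{\mu}{(1-\mu)\ell}.$$

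**Proof.** The upper bounds are Theorem 4.

Take $m$ identical blocks and $t=m\mu$. Whenever Lemma 9 applies, it gives
$$L_\ell(\mu)\ge\operatorname{dist}(t,\mathbb Z)/m.\tag{7}$$
The choices $(m,t)=(2\ell,\ \ell-\frac12)$ and $(2\ell+1,\ \ell+\frac12)$ give the two exact values. For any $\mu\le1/2$, some $m$ has $m\mu\in[\ell+\frac14,\ell+\frac34]$. Then $m\ge2t>2\ell$, and (7) gives $L_\ell(\mu)\ge1/(4m)\ge\mu/(4\ell+3)$.

For the remaining bound we may assume $\mu<1/9$. Choose a rational $\xi\in(\sqrt\mu,1/3)$, and put $m=2\ell$ and $t=\ell-\xi$. Give each of the $m$ blocks mass $\mu/t$ and edge fraction $\xi/\ell$. Add an extra block, numbered 0, with the remaining mass and edges. Then $a_0\ge1-3\mu\ge2\mu$ and $w_0=1-2\xi$. In Lemma 9 we thus have $\theta_0\le1/2$.

If $\theta_0=0$, some block has $\theta_j=1-\xi$, and the sum is $\xi^2/\ell\ge\mu/\ell$. If $\theta_0>0$, the other coordinates are integral, and at most $\ell-1$ of them equal 1. Hence
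$$\theta_0\ge\mu-(\ell-1)\mu/t\ge(1-\xi)\mu/\ell ,$$
and the sum is at least $(1-3\xi)\mu/\ell$. Now let $\xi\to\sqrt\mu$. □

**Corollary 11.** *(a) For $\varepsilon\ge1/2$, the integrality ratio of $(SDP_1)$ over all instances with $k/r=\varepsilon$ is exactly $(1+\varepsilon)/2$.*

*(b) In Theorem 7(b), the term $9/\ell$ cannot be replaced by any number below $1/(4\ell+2)$, for either problem.*

**Proof.** (a) Here $\mu\le1/4$. Two identical blocks, with $t=2\mu$, have relaxation value $|E|$ and loss at least $\mu$. The trivial algorithm always has value at least $(1-\mu)|E|$.

(b) Use Lemma 8 with $m=2\ell+1$ and $t=m/2$. For Min-Bisection, take $m$ equal cliques of even order, and give all vertices of clique $j$ the variable $z_j$. For Max-Bisection, take $m$ stars with an odd number $N$ of leaves each, and give the leaves of star $j$ the variable $z_j$ and its center $1-z_j$. Both solutions are feasible and have $\eta=0$.

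Suppose one side of a bisection contains a fraction $\theta_j$ of clique $j$, or of the leaves of star $j$. At least a fraction $\min(\theta_j,1-\theta_j)$ of that component's edges is violated. We have $\sum_j\theta_j=\ell+\frac12$ for the cliques, and $\sum_j\theta_j=\ell+\frac12+O(\ell/N)$ for the stars. Letting $N\to\infty$ gives the bound $1/(2m)$ in both cases. □

Table 1 lists the fraction of edges that can be guaranteed on almost perfect instances.

Table 1

| level $\ell$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| fraction for $k=0$ | 5/6 | 9/10 | 13/14 | 17/18 | 21/22 |
| fraction for the worst $k$ | 3/4 | 7/8 | 11/12 | 15/16 | 19/20 |
| a worst $\varepsilon=k/r$ | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 |

Thus $\lceil1/(4\delta)\rceil$ is the first level at which $L_\ell(\mu)\le\delta$ for every $\mu$. The fractions in Table 1 are also upper bounds on the integrality ratio over all instances. Apart from Corollary 11(a), we do not determine that ratio.
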